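\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\trunc}[1]{{\lfloor #1 \rfloor}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\pagestyle{plain}

\title{How Small May the Long-Run Variance Be\\ When Detecting Stationarity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit laws of weighted Dickey-Fuller control charts depend on the ratio
$\vartheta$ of the long-run to the marginal standard deviation of the errors.
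We determine how small $\vartheta$ may be for any procedure, when the errors
are strictly stationary with given bounds on their standardized $r$th moment,
$r>2$, and on their strong mixing coefficients. At time horizon $T$ the
critical order is $T^{1/p-1/2}$, $p=r(b+1)/(r+b)$, for the mixing rate $k^{-b}$,
$b>r/(r-2)$, and $T^{1/r-1/2}(\log T)^{1-1/r}$ for geometric rates. Below it,
no procedure with uniform level has nontrivial asymptotic power against a
mixing stationary series, measured from its initial value, whose differences
satisfy the same bounds with some slack. Above it, the functional central limit
theorem holds uniformly, and the chart with estimated control limits is
consistent and uniformly asymptotically exact for suitably long lags. The chart
based on Phillips' transformation fails below $T^{-1/4}$ whenever its kernel
weights are nonconstant, even if the long-run variance is known. For polynomial
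mixing rates we also find the smallest median detection time up to constants,
jointly in $\vartheta$ and the level.
\end{abstract}

\maketitle

\section*{Introduction}

A signal of a unit root monitoring procedure is evidence for stationarity only
if false alarms are rare for all error processes one is prepared to admit.
Steland (2007) introduced kernel-weighted Dickey-Fuller (DF) control charts and
showed that they have the correct asymptotic level for each fixed error process
satisfying moment and strong mixing conditions. Their limit laws involve the
nuisance parameter $\vartheta=\eta/\sigma$, where $\eta^2$ is the long-run
variance and $\sigma^2$ the variance of the errors. He proposed to estimate the
control limit, or to transform the statistic following Phillips (1987). In his
simulations with errors $e_t-0.8e_{t-1}$, for which $\vartheta^2\approx0.024$,
the two charts have false alarm rates of $56\%$ and $68\%$ at the nominal level
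$5\%$. In the present article we ask how much of this failure at small
$\vartheta$ can be repaired.

It is well known that some restriction is needed, since stationary processes
can be approximated by unit root processes. We refer to Cochrane (1991), Blough
(1992) and Faust (1996), and for related impossibility results to P\"otscher
(2002) and M\"uller (2008). These results do not say how many observations are
needed once $\vartheta\ge\theta$ is assumed. Rates are available for particular
tests when a moving average root tends to one, see Pantula (1991), Nabeya and
Perron (1994), Perron and Ng (1996), and recently Wardak and Karmakar (2026).
To our knowledge, the boundary for arbitrary procedures over a mixing class has
not been determined.

We show that it is given by an explicit sample size $N(\theta)$. If the
standardized $r$th moment is bounded, $r>2$, and the mixing coefficients are at
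most $A_0k^{-b}$, $b>r/(r-2)$, then
$$
  N(\theta)\asymp\theta^{-2p/(p-2)},\qquad p=\frac{r(b+1)}{r+b}.
$$
Our alternatives are mixing stationary series, measured from their initial
values, whose differences satisfy these bounds with some slack. Gaussian white
noise is an example. If $T/N(\theta)\to0$, no procedure with uniform level has
asymptotic power exceeding that level. The least favorable null is a stationary
series plus rare ramps. If $T/N(\theta)\to\infty$, the chart with estimated
control limits, run with suitably long lags, is consistent and uniformly
asymptotically exact. There is no logarithmic gap between the two statements.
For small $\theta$ and $\alpha\le1/4$, the smallest median detection time at
false alarm probability $\alpha$ is of the order
$$
  \theta^{-2p/(p-2)}\log(1/\alpha)+\alpha^{-1/b}.
$$
Steland's two approaches turn out to be inequivalent. With nonconstant kernel
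weights the transformed chart loses its level when $\theta=o(T^{-1/4})$, however
the long-run variance is estimated. It thus misses the boundary if $p>4$. A
small change of the transformation removes this defect.

The positive results rest on a functional central limit theorem (FCLT) for
arrays with vanishing long-run variance, under a condition which is necessary
and sufficient over the class. The closest result we know is the central limit
theorem of Janson (2021, Th.~4.1) for $m$-dependent arrays. Our condition is
his Lyapunov condition with $m$ replaced by an effective range of dependence
$\ell(\theta)$. For strongly mixing arrays, Rio (1995) gives sufficient
conditions for the central limit theorem. The main corollary of Merlev\`ede and
Peligrad (2020) would keep $\vartheta$ away from zero. Hafouta (2021) allows
slowly growing variances, but needs a bound on maximal moments, which he
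obtains from a $\phi$-mixing condition. Dedecker et al.\ (2023) prove a
deviation inequality involving the true long-run variance for bounded
variables, with polynomial order at most four. The exponent $p$ is familiar
from the Fuk-Nagaev inequality in Rio (2017, Ch.~6), whose variance term is a
sum of absolute covariances and does not become small with $\vartheta$. We
obtain the tail bound we need by adapting the classical arguments of Ottaviani
and Hoffmann-J{\o}rgensen (1974).

Section~\ref{SecModel} introduces the model and the charts.
Section~\ref{SecLower} contains the lower bounds, and Section~\ref{SecFCLT} the
uniform limit theorems. The detection time is studied in
Section~\ref{SecTime}, and the weighted DF charts in Section~\ref{SecCharts}.

\section{Model, assumptions, and control charts}
\label{SecModel}

\subsection{The null hypothesis}

Under the null hypothesis we observe the random walk
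$Y_t=\epsilon_1+\dots+\epsilon_t$, $Y_0=0$. For a stationary sequence
$\{\epsilon_t\}$ let $\alpha_\epsilon(k)$ be the supremum of
$|P(E\cap F)-P(E)P(F)|$ over $E\in\sigma(\epsilon_t:t\le0)$ and
$F\in\sigma(\epsilon_t:t\ge k)$. Throughout we fix $r>2$, $b>r/(r-2)$, a number
$M$ larger than the $L_r$ norm of a standard normal variable, and a positive
nonincreasing envelope $A$ with $A(1)\ge1/2$ and
\begin{equation}
\label{Env}
  A(k)\le C_A\,(j/k)^b A(j),\qquad 1\le j\le k.
\end{equation}
Put $\nu=b(1-2/r)>1$ and $p=r(b+1)/(r+b)>2$. Let $\calC$ be the class of error
sequences with the following properties.
\begin{itemize}
\item[(C1)] $\{\epsilon_t\}$ is strictly stationary with mean zero, variance
  $\sigma^2\in(0,\infty)$, and $\|\epsilon_1\|_r\le M\sigma$.
\item[(C2)] $\alpha_\epsilon(k)\le A(k)$ for all $k\ge1$.
\end{itemize}
We use the standard covariance inequalities (Hall and Heyde (1980),
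Appendix~III). If $U$ and $U'$ generate $\sigma$-fields with mixing coefficient
$\alpha'$, then
\begin{equation}
\label{CovIneq}
  |\Cov(U,U')|\le4\alpha'\|U\|_\infty\|U'\|_\infty,\qquad
  |\Cov(U,U')|\le8(\alpha')^{1-2/r}\|U\|_r\|U'\|_r .
\end{equation}
Hence $\eta^2=\sum_{k\in\mathbb Z}E\epsilon_0\epsilon_k$ exists, and
$\vartheta=\eta/\sigma$ is bounded on $\calC$. Our null hypothesis is
$$
  \calC(\theta)=\{\epsilon\in\calC:\vartheta\ge\theta\},\qquad0<\theta\le1.
$$
Stopping times $S_T$ have {\em uniform level} $\alpha$ on $\calC(\theta_T)$ if
$\limsup_T\sup_{\calC(\theta_T)}P(S_T\le T)\le\alpha$. They are {\em uniformly
exact} if $\sup_{\calC(\theta_T)}|P(S_T\le T)-\alpha|\to0$.

\subsection{The alternatives}

We call a strictly stationary, strongly mixing series $\{X_t\}$ with
$EX_0^2<\infty$ {\em admissible} if its differences $\Delta X_t=X_t-X_{t-1}$
satisfy
$$
  0<\|\Delta X_1\|_r<M\|\Delta X_1\|_2,\qquad
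  \alpha_{\Delta X}(k)\le A(k)/2,\quad k\ge1 .
$$
Gaussian white noise is admissible. So is every nondegenerate stationary series
with finite $r$th moment and $\alpha_X(k)=O(k^{-b})$, if $A(k)=A_0k^{-b}$ and
$A_0,M$ are large. As under the null hypothesis, the series is measured from
its initial value. Thus $Y_t=X_t-X_0$, and $Q$ denotes probability under this
model. Other conventions are discussed in Remark~\ref{RemInit}.

Constants $C,C_0,c_0,\dots$ may depend on $r,b,M,A$, on the law of $X$, and on
the kernel and the numbers $\kappa,\zeta$ introduced below. They do not depend
on $\theta$, the level, the sample size, or the member of $\calC$.

\subsection{The critical sample size}

Define
$$
  \ell=\ell(\theta)=\min\{k\ge1:kA(k)^{1-2/r}\le\theta^2\},\qquad
  N=N(\theta)=\ell\,(\ell/\theta^2)^{r/(r-2)} .
$$
Both are finite and nonincreasing in $\theta$. We also write
$u=\ell/N\le\theta^2$ and $H=u^{-1/r}\ge1$. The definitions and (\ref{Env})
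give
\begin{gather}
\label{Id}
  \ell u^{1-2/r}=\theta^2,\qquad \ell H=\theta\sqrt N,\\
\label{Au}
  A(k)>u\quad(k<\ell),\qquad A(k)\le C_Au(\ell/k)^b\quad(k\ge\ell).
\end{gather}
Fix $\lambda\ge1$ and let $\theta\le1/\lambda$. For $k=i\,\ell(\lambda\theta)$,
(\ref{Env}) yields $kA(k)^{1-2/r}\le Ci^{1-\nu}\lambda^2\theta^2$, which is at
most $\theta^2$ for an integer $i$ not depending on $\theta$. Therefore
\begin{equation}
\label{Doubling}
  N(\theta)\le C_\lambda N(\lambda\theta).
\end{equation}

\begin{example}
\label{ExRates}
If $A(k)=A_0k^{-b}$, then $\ell\asymp\theta^{-2/(\nu-1)}$ and
$N\asymp\ell^{b+1}\asymp\theta^{-2p/(p-2)}$. If $A(k)=A_0e^{-a_0k}$, then
$\ell\asymp\log(e/\theta)$. Thus $T/N(\theta_T)$ tends to $\infty$, or to $0$,
if and only if $\theta_T/\theta_T^*$ does, where
$$
  \theta_T^*=T^{1/p-1/2}\qquad\text{and}\qquad
  \theta_T^*=T^{1/r-1/2}(\log T)^{1-1/r},
$$
respectively. Assumption (E2) of Steland (2007) provides $r=4(1+\delta)$ moments
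and the polynomial rate $b=(1+\delta)(2+3\delta)/\delta$. For these values
$p>4$ if and only if $\delta>1/3$.
\end{example}

\subsection{Weighted DF control charts}

Let $K\ge0$ be a $C^2$ kernel with $K(0)>0$, and let the bandwidth $h$ satisfy
$T/h\to\zeta\in[1,\infty)$. Monitoring starts at $k_T=\trunc{\kappa T}$,
$\kappa\in(0,1)$. With $K_{n,t}=K((n-t)/h)$ put
\begin{align*}
  V_n&=\frac1{2n}\sum_{t=1}^n(Y_t^2-Y_{t-1}^2)K_{n,t},&
  R_n&=\frac1{2n}\sum_{t=1}^n(\Delta Y_t)^2K_{n,t},\\
  W_n&=\frac1{n^2}\sum_{t=1}^nY_{t-1}^2,&
  \mu_n&=\frac1{2n}\sum_{t=1}^nK_{n,t}.
\end{align*}
The weighted DF statistic at time $n$ is $(V_n-R_n)/W_n$. Let
$\wh\gamma_n(i)=n^{-1}\sum_{t=i+1}^n\Delta Y_t\Delta Y_{t-i}$ and
$\wh\sigma_n^2=\wh\gamma_n(0)$. The estimator of Newey and West (1987) with lag
$m=m_T$ is\footnote{In Steland (2007) the autocovariances in this formula are
squared, which we read as a misprint.}
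\begin{equation}
\label{NW}
  \wh\eta_n^2=\wh\sigma_n^2+2\sum_{i=1}^m\Bigl(1-\frac im\Bigr)\wh\gamma_n(i)
  =\frac1{nm}\sum_{j=1}^{n+m-1}\bigl(Y_{j\wedge n}-Y_{(j-m)\vee0}\bigr)^2,
\end{equation}
and $\wh\vartheta_n=\wh\eta_n/\wh\sigma_n$. Let $c(\vartheta)$ be the asymptotic
control limit for the level $\alpha\in(0,1)$, see (\ref{DefC}). The chart with
estimated control limits and the transformed chart are
\begin{align*}
  \wh S_T&=\inf\{k_T\le n\le T:(V_n-R_n)/W_n<c(\wh\vartheta_n)\},\\
  Z_T&=\inf\{k_T\le n\le T:(V_n-\wh\eta_n^2\mu_n-\Xi_n)/W_n<c(1)\},
\end{align*}
where
\begin{equation}
\label{DefXi}
  \Xi_n=R_n-\wh\sigma_n^2\mu_n
  =\frac1{2n}\sum_{t=1}^n(K_{n,t}-2\mu_n)\bigl((\Delta Y_t)^2-\sigma^2\bigr).
\end{equation}
Here $\inf\emptyset=\infty$, and no signal is given when a denominator
vanishes. We also consider
$$
  Z_T^*=\inf\{k_T\le n\le T:(V_n-\wh\eta_n^2\mu_n)/W_n<c(1)\},
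$$
a weighted sequential analog of the $MZ_\alpha$ test studied by Perron and Ng
(1996). For a constant kernel $Z_T^*=Z_T$. All three charts are scale
invariant.

\section{Lower bounds for arbitrary monitoring procedures}
\label{SecLower}

We begin with a bound which holds for every sample size.

\begin{theorem}
\label{ThLower}
Let $X$ be admissible. There are $\theta_0>0$ and $C<\infty$ such that for all
$\theta\le\theta_0$ and $n\ge1$, every possibly randomized stopping time $S$
with $\sup_{\calC(\theta)}P(S\le n)\le\alpha$ satisfies
$$
  Q(S\le n)\le\alpha\,
  \min\left\{\exp\Bigl(\frac{Cn}{N(\theta)}+C\theta^2\Bigr),\ \frac{C}{A(2n)}\right\}.
$$
\end{theorem}

\begin{remark}
\label{RemInit}
If the null hypothesis allows a random initial value, the same proof, with
$Y_0=X_0$, gives the bound for the alternative $Y_t=X_t$. The alternatives
$Y_t=\rho Y_{t-1}+e_t$, $Y_0=0$, of Steland (2007) start exactly at their mean.
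This is additional information, and we do not claim the bound for each of them.
It does apply to the worst case among them. Indeed, let $\rho=0$, and let $X=e$
be admissible and i.i.d.\ with $P(e_0=0)>0$. The data then have the law
$Q(\,\cdot\mid X_0=0)$, so the bound holds with $\alpha/P(e_0=0)$ in place of
$\alpha$.
\end{remark}

\begin{proof}
Let $\|\Delta X_1\|_2=1$ without loss of generality, and choose $c_0\in(0,1]$
with $\|\Delta X_1\|_r+c_0\le M$. Suppose $\{J_t\}$ is centered, strictly
stationary and independent of $X$, with long-run variance $\eta_J^2$, and
\begin{equation}
\label{CondJ}
  \|J_1\|_r\le c_0,\qquad\alpha_J\le A/2,\qquad\eta_J\ge2\theta .
\end{equation}
Put $\epsilon_t=\Delta X_t+J_t$. Then $1\le\sigma\le2$ and
$\|\epsilon_1\|_r\le M\sigma$. By independence,
$\alpha_\epsilon\le\alpha_{\Delta X}+\alpha_J\le A$ (Bradley (2005), Th.~5.1).
The partial sums of $\Delta X$ are bounded in $L_2$, so $\eta=\eta_J$. Hence
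$\epsilon\in\calC(\theta)$. The event $E=\{J_1=\dots=J_n=0\}$ is independent of
$X$, and on $E$ we have $Y_t=X_t-X_0$ for $t\le n$. Consequently,
\begin{equation}
\label{Couple}
  \alpha\ge P(E)\,Q(S\le n).
\end{equation}

We construct two such sequences. In both, $J_t$ is a function of
$\xi_{t-L+1},\dots,\xi_t$ and $\varsigma_t$, where the $\xi_t$ are i.i.d.\ with
$P(\xi_t\ne0)=\pi$, and the $\varsigma_t$ are i.i.d.\ symmetric signs
independent of them. Then
\begin{equation}
\label{MixJ}
  \alpha_J(k)=0\quad(k\ge L),\qquad\alpha_J(k)\le L\pi\quad(k<L).
\end{equation}
For the second claim, replace all $\xi_i$, $i\le0$, by zero in the definition
of $J_1,J_2,\dots$ This makes these variables independent of the past, and
changes them with probability at most $L\pi$.

{\em Rare ramps.} Choose $c_1\in(0,1]$ with $c_1^r\sum_{j\ge1}j^r/j!\le c_0^r$,
put $\lambda=\sqrt8/c_1$, and let $\theta_0=1/\lambda$. In this paragraph
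$\ell,u,H,N$ are evaluated at $\lambda\theta$. Let $\pi=1/(2N)$, let $\xi_t$
take the values $\pm c_1H$ with probability $\pi/2$ each, and put
$$
  J_t=\xi_t+\dots+\xi_{t-\ell+1}.
$$
Since $\ell\pi=u/2$, (\ref{Au}) and (\ref{MixJ}) give $\alpha_J\le A/2$.
Exactly $j$ of the summands are nonzero with probability at most $u^j/j!$.
Hence, using (\ref{Id}),
$$
  E|J_1|^r\le c_1^rH^r\sum_{j\ge1}\frac{j^ru^j}{j!}\le c_0^r,\qquad
  \eta_J^2=\pi(c_1\ell H)^2=\frac{c_1^2\lambda^2\theta^2}2=4\theta^2 .
$$
Thus (\ref{CondJ}) holds. As $\pi\le1/2$ and $u\le\lambda^2\theta^2$,
$$
  P(E)\ge(1-\pi)^{n+\ell}\ge\exp\bigl(-n/N(\lambda\theta)-\lambda^2\theta^2\bigr).
$$
The first bound follows from (\ref{Couple}) and (\ref{Doubling}).

{\em Rare pauses.} Let $\xi_t$ be Bernoulli with $\pi=\min\{A(2n),1\}/(4n)$, and
$$
  J_t=c_0\,\varsigma_t\prod_{j=0}^{2n-1}(1-\xi_{t-j}).
$$
By (\ref{MixJ}), $\alpha_J\le A/2$. The $J_t$ are uncorrelated, so
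$\eta_J^2=c_0^2(1-\pi)^{2n}\ge c_0^2/2\ge4\theta^2$. The event $E$ occurs if
one of $\xi_{1-n},\dots,\xi_0$ equals one. Hence
$P(E)\ge n\pi/2\ge A(2n)/C$, which gives the second bound.
\end{proof}

Rare level shifts are a familiar model in other contexts, see Diebold and Inoue
(2001), and spreading a summand over the range of dependence also appears in
Janson (2021, Ex.~5.2). Here the length, slope and frequency of the ramps are
chosen to exhaust (C1) and (C2) at the same time. If $X$ is Gaussian white
noise, both error sequences are finitely dependent and have moments of all
orders.

\begin{corollary}
\label{CorLower}
Let $X$ be admissible and let $S_T$ have uniform level $\alpha$ on
$\calC(\theta_T)$. If $T/N(\theta_T)\to0$, then
$\limsup_TQ(S_T\le T)\le\alpha$. If $\liminf_TT/N(\theta_T)=x<\infty$, then
$\liminf_TQ(S_T\le T)\le\alpha e^{Cx}$.
\end{corollary}

\begin{proof}
Along any subsequence on which $T/N(\theta_T)$ is bounded we have
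$\theta_T\to0$. Apply Theorem~\ref{ThLower} with $n=T$.
\end{proof}

\section{Uniform asymptotics for random walks}
\label{SecFCLT}

In this section we show that the usual limit theory holds uniformly as soon as
$T/N\to\infty$. We write $Y_n^*=\max_{k\le n}|Y_k|$.

\subsection{Variances and a maximal inequality}

Define
$$
  d(n)=\sum_{k\ge1}\min(k/n,1)\,A(k)^{1-2/r}.
$$
For $\epsilon\in\calC$ with $\sigma=1$, (\ref{CovIneq}) gives
\begin{equation}
\label{VarY}
  |EY_j^2-j\eta^2|=2\Bigl|\sum_{k\ge1}\min(k,j)E\epsilon_0\epsilon_k\Bigr|
  \le Cn\,d(n),\qquad j\le n.
\end{equation}

\begin{lemma}
\label{LemD}
Let $\tau=\min(1,\nu-1)/2$. If $n\ge N$, then $d(n)\le C\theta^2(N/n)^\tau$. If
$d(n)\le\theta^2/2$, then $n\ge\ell$.
\end{lemma}

\begin{proof}
By (\ref{Id}), the terms with $k<\ell$ contribute at most
$C\ell^2/n\le C\theta^2N/n$. By (\ref{Id}) and (\ref{Au}), the others contribute
at most
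$C\sum_{k\ge\ell}(k/n)^\tau(\theta^2/\ell)(\ell/k)^\nu\le C\theta^2(\ell/n)^\tau$,
and $\ell\le N$. The second claim follows from $d(n)\ge nA(n)^{1-2/r}/2$.
\end{proof}

The next lemma is the key estimate. It involves the actual variances of the
partial sums, so cancellation among the autocovariances is retained.

\begin{lemma}
\label{LemTail}
Let $\{\epsilon_t\}$ be centered and strictly stationary with
$\|\epsilon_1\|_r\le M$ and (C2). Let $\theta\in(0,1]$, $n\ge1$ and
$L=\max\{n,N(\theta)\}$. Suppose $\bar\eta\ge\theta$ satisfies
$\max_{j\le n}EY_j^2\le n\bar\eta^2$. Then, for a constant $y_0$ and all
$y\ge y_0$,
\begin{equation}
\label{Tail}
  P(Y_n^*>y\bar\eta\sqrt L)\le C\,\frac nL\,y^{-p},\qquad
  E\bigl[Y_n^2\,\eins\{|Y_n|>y\bar\eta\sqrt L\}\bigr]\le Cn\bar\eta^2y^{2-p}.
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge1$ put $x=y\bar\eta\sqrt L$ and $f(y)=P(Y_n^*>x)$. By (\ref{Id}),
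$z=x/(\ell H)\ge y\sqrt{L/N}\ge1$. Let
$$
  g=\lceil\ell z^{r/(r+b)}\rceil,\qquad H_z=Hz^{b/(r+b)},
$$
so that $gH_z\le2x$. Let $\Omega$ be the event
$\sum_{t\le n}|\epsilon_t|\eins\{|\epsilon_t|>H_z\}\le x$. On $\Omega$,
\begin{equation}
\label{Osc}
  |Y_k-Y_j|\le6x\qquad\text{whenever }0\le j\le k\le n,\ k-j\le2g .
\end{equation}
Markov's inequality gives $P(\Omega^c)\le nM^rH_z^{1-r}/x=M^r(n/N)z^{-p}$, and
(\ref{Au}) gives $(n/g)A(g)\le C_A(n/N)z^{-p}$. Since $p>2$, we obtain, with
$\chi=n/L\le1$,
\begin{equation}
\label{Err}
  P(\Omega^c)+(n/g)A(g)\le C_1\chi y^{-p}.
\end{equation}

For a level $w>0$, let $E_i$, $i\ge1$, be the event that the first $k\le n$
with $|Y_k|>w$ exists and lies in $((i-1)g,ig]$. These events are disjoint,
their union is $\{Y_n^*>w\}$, and $E_i\in\sigma(\epsilon_t:t\le ig)$. Put
$t_i=\min\{(i+1)g,n\}$. At most $n/g$ indices satisfy $t_i<n$. So if each $F_i$
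is determined by the $\epsilon_t$ with $t_i<t\le n$, and hence is trivial when
$t_i=n$, then
\begin{equation}
\label{Dec}
  \sum_i|P(E_i\cap F_i)-P(E_i)P(F_i)|\le(n/g)A(g).
\end{equation}

First take $w=8x$ and $F_i=\{|Y_n-Y_{t_i}|\le x\}$. For $y\ge2$, Chebyshev's
inequality gives $P(F_i)\ge1/2$. By (\ref{Osc}), $|Y_n|>x$ on
$\Omega\cap E_i\cap F_i$. Hence (\ref{Err}) and (\ref{Dec}) yield
\begin{equation}
\label{Ott}
  f(8y)/2\le P(|Y_n|>x)+C_1\chi y^{-p}\le(1+C_1)\chi y^{-2},\qquad y\ge2 .
\end{equation}
Next take $w=x$ and $F_i=\{\max_{t_i\le k\le n}|Y_k-Y_{t_i}|>x\}$, so that
$P(F_i)\le f(y)$. On $\Omega\cap E_i$ we have $|Y_k|\le7x$ for all $k\le t_i$.
Thus $\Omega\cap\{Y_n^*>8x\}\subset\bigcup_iE_i\cap F_i$, and
\begin{equation}
\label{HJ}
  f(8y)\le f(y)^2+C_1\chi y^{-p},\qquad y\ge1 .
\end{equation}

By (\ref{Ott}) there is a constant $y_0$ with $f(y)\le\chi8^{-p}/2$ for
$y\ge y_0$. For such $y$, (\ref{HJ}) shows that $\varphi(y)=y^pf(y)/\chi$
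satisfies $\varphi(8y)\le\varphi(y)/2+8^pC_1$. Since $\varphi\le y_0^p/2$ on
$[y_0,8y_0]$, it is bounded by a constant on $[y_0,\infty)$. This is the first
claim. The second follows by integration.
\end{proof}

\subsection{The functional central limit theorem}

From now on the errors, and with them $\eta$, $\sigma$ and $\vartheta$, may
depend on $T$. We write $\Rightarrow$ for weak convergence in the Skorokhod
space and $B$ for standard Brownian motion.

\begin{theorem}
\label{ThFCLT}
The convergence
\begin{equation}
\label{FCLT}
  Y_{\trunc{Ts}}/(\eta\sqrt T)\Rightarrow B(s),\qquad\text{in }D[0,1],
\end{equation}
holds for every sequence of error processes $\epsilon^{(T)}\in\calC(\theta_T)$
if and only if $T/N(\theta_T)\to\infty$.
\end{theorem}

\begin{remark}
\label{RemMA}
Let $\epsilon_t=e_t-\beta e_{t-1}$ with i.i.d.\ standard normal $e_t$ and
$\beta\in[0,1)$. This sequence belongs to $\calC$, with $\eta=1-\beta$ and
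$\eta^2/2\le\vartheta^2\le\eta^2$. Since
$Y_t=\eta\sum_{i=1}^te_i+\beta(e_t-e_0)$, (\ref{FCLT}) holds whenever
$T\eta^2/\log T\to\infty$. Gaussian moving averages are therefore far from
least favorable.
\end{remark}

\begin{proof}
Let $\sigma=1$ and $\Lambda=T/N\to\infty$. Put
$g=\lceil N\Lambda^{1/4}\rceil$ and $n=\lceil N\Lambda^{3/4}\rceil$. By
(\ref{VarY}) and Lemma~\ref{LemD}, $EY_j^2/(j\eta^2)\to1$ uniformly in $j\ge g$,
and for large $T$ Lemma~\ref{LemTail} applies to every length $j\ge g$, with
$\bar\eta=2\eta$ and $L=j$. In particular, the variables $Y_n^2/(n\eta^2)$ are
uniformly integrable.

Divide $\{1,\dots,T\}$ into alternating blocks of lengths $n$ and $g$. There
are $O(\Lambda^{1/4})$ blocks. An increment $Y_{\trunc{Ts'}}-Y_{\trunc{Ts}}$
differs from the sum over the long blocks it contains by a variable with $L_2$
norm
$$
  O(\Lambda^{1/4}\eta\sqrt g+\eta\sqrt n)=O(\Lambda^{-1/8}\eta\sqrt T).
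$$
By (\ref{CovIneq}), the joint characteristic function of the long block sums
differs from the product of the marginal ones by
$O(\Lambda^{1/4}A(g))=O(\Lambda^{(1-b)/4})=o(1)$. We may therefore treat these
sums as independent. Uniform integrability gives Lindeberg's condition, and the
finite-dimensional distributions converge.

For fixed $\varepsilon>0$ and small $\delta>0$, (\ref{Tail}) gives
$$
  \limsup_T\ \delta^{-1}P\bigl(Y^*_{\lceil\delta T\rceil}>\varepsilon\eta\sqrt T\bigr)
  \le C\varepsilon^{-p}\delta^{p/2-1},
$$
which tends to $0$ with $\delta$. By stationarity this controls the modulus of
continuity and proves tightness (Billingsley (1968), Th.~8.3 and 15.5).

Conversely, let $T/N(\theta_T)$ be bounded along a subsequence. Take the rare
ramps from the proof of Theorem~\ref{ThLower}, with $n=T$ and Gaussian white
noise $X$. Then $P(|Y_T|\le|Y_1|)\ge P(E)/2$ stays away from zero along the
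subsequence. Under (\ref{FCLT}) this probability would tend to zero.
\end{proof}

\subsection{Estimation of the nuisance parameter}

For every sequence of error processes in $\calC$ we have
\begin{equation}
\label{LLN}
  \max_{n\le T}\Bigl|\sum_{t\le n}(\epsilon_t^2/\sigma^2-1)\Bigr|=o_P(T).
\end{equation}
Indeed, by (C1) the squares can be truncated at a fixed level with a uniformly
small $L_1$ error, and by (\ref{CovIneq}) the truncated sums have variance
$O(T)$. This gives convergence at each $n=\trunc{Ts}$. It is uniform because
sums of squares are monotone in $n$.

Since $\eta$ may tend to zero, we need $\wh\eta_n$ to have small {\em relative}
error. We impose the following condition on the lag.
\begin{itemize}
\item[(L)] $m=o(T)$ and $d(m)=o(\theta_T^2)$.
\end{itemize}
By Lemma~\ref{LemD}, (L) holds if $m/N(\theta_T)\to\infty$ and $m=o(T)$. Thus it
can be met whenever $T/N(\theta_T)\to\infty$. If $b>2r/(r-2)$, then
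$d(m)\asymp1/m$, and the second part of (L) means $m\theta_T^2\to\infty$.

\begin{theorem}
\label{ThNW}
Assume $T/N(\theta_T)\to\infty$ and (L). Then, for every sequence
$\epsilon^{(T)}\in\calC(\theta_T)$,
$$
  \max_{k_T\le n\le T}|\wh\eta_n^2/\eta^2-1|\stackrel{P}{\to}0 .
$$
\end{theorem}

\begin{proof}
Let $\sigma=1$. In (\ref{NW}) fewer than $2m$ terms have $j<m$ or $j>n$. Each is
at most $\max\{(Y_i-Y_{i'})^2:i,i'\le T,\ |i-i'|\le m\}$, which is
$o_P(\eta^2T)$ by (\ref{FCLT}). Together they contribute $o_P(\eta^2)$,
uniformly in $n$. Put $U_j=(Y_j-Y_{j-m})^2/(m\eta^2)$. By monotonicity in $s$,
it suffices to show that
\begin{equation}
\label{LLNU}
  T^{-1}\sum_{j=m}^{\trunc{Ts}}U_j\stackrel{P}{\to}s\qquad\text{for each }s\in[\kappa,1].
\end{equation}

By (\ref{VarY}) and (L), $EU_j\to1$. For large $T$, Lemma~\ref{LemTail} applies
to the length $m$ with $\bar\eta=2\eta$ and $L=\max(m,N)=o(T)$, and $m\ge\ell$
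by Lemma~\ref{LemD}. For $y\ge y_0$ let $U_j'=\min(U_j,4y^2L/m)$. Then
$E(U_j-U_j')\le Cy^{2-p}$ and $E(U_j')^2\le Cy^2L/m$. We bound the covariances
at lags below $2m$ by the second moment, and the others by (\ref{CovIneq}). This
gives
$$
  \Var\Bigl(\sum_{j=m}^{\trunc{Ts}}U_j'\Bigr)
  \le CT\Bigl(y^2L+y^4\frac{L^2}{m^2}\sum_{k\ge m}A(k)\Bigr)\le Cy^4TL=o(T^2).
$$
The second inequality is clear if $L=m$. If $L=N$, it follows from
$\sum_{k\ge m}A(k)\le Cu\ell\le Cm^2/N$, a consequence of (\ref{Au}). Letting
first $T$ and then $y$ tend to infinity proves (\ref{LLNU}).
\end{proof}

\section{The time needed to detect stationarity}
\label{SecTime}

Let $n^*(\theta,\alpha)$ be the smallest $n$ for which some stopping time $S$
satisfies
$$
  \sup_{\calC(\theta)}P(S<\infty)\le\alpha,\qquad Q(S\le n)\ge1/2 .
$$
This is the best median run length at false alarm probability $\alpha$. For
polynomial mixing rates both bounds of Theorem~\ref{ThLower} are attained.

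\begin{theorem}
\label{ThTime}
Let $A(k)=A_0k^{-b}$ and let $X$ be admissible. There is $\theta_1>0$ such that,
uniformly in $0<\theta\le\theta_1$ and $0<\alpha\le1/4$,
$$
  n^*(\theta,\alpha)\asymp\theta^{-2p/(p-2)}\log(1/\alpha)+\alpha^{-1/b}.
$$
\end{theorem}

\begin{proof}
Recall that $N\asymp\theta^{-2p/(p-2)}$. Choose $\theta_1\le\theta_0$ with
$C\theta_1^2\le(\log2)/2$, where $C$ is the constant of Theorem~\ref{ThLower}.
That theorem then gives $Cn^*/N\ge\frac14\log(1/\alpha)$ and
$A(2n^*)\le2C\alpha$. This proves the lower bound.

For the upper bound, call a block $I$ of $g$ consecutive time points {\em quiet}
if
$$
  \Bigl|\sum_{t\in I}\Delta Y_t\Bigr|\le\frac\theta{10}
  \Bigl(\sum_{t\in I}(\Delta Y_t)^2\Bigr)^{1/2}.
$$
On $\calC(\theta)$, Markov's inequality bounds the probability of this event by
$$
  1/8+P\bigl(|Y_g|\le\sqrt8\,\eta\sqrt g/10\bigr).
$$
By Theorem~\ref{ThFCLT}, this bound converges to a number smaller than $0.4$
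along every sequence with $g/N\to\infty$. Hence it is at most $1/2$ whenever
$g\ge C_0N$, if $C_0$ is large. Put
$$
  j=\lceil\log_2(4/\alpha)\rceil,\qquad
  g=\lceil C_0(N+\alpha^{-1/b}/j)\rceil,\qquad n=6jg .
$$
Then $n$ has the asserted order. Split $\{1,\dots,n\}$ into $6j$ blocks of
length $g$, and inspect every second block in the first third and in the last
third. Let $S=n$ if all $2j$ inspected blocks are quiet, and $S=\infty$
otherwise.

Under the null hypothesis, the probability $\pi_i$ that the first $i$ inspected
blocks of a third are quiet satisfies $\pi_{i+1}\le\pi_i/2+A(g)$. Therefore
$$
  P(S<\infty)\le\bigl(2^{-j}+2A(g)\bigr)^2+A(n/3).
$$
Here $2^{-j}\le\alpha/4$, $A(g)\le A_0C_0^{-b}j^b\alpha\le CC_0^{-b}\sqrt\alpha$
and $A(n/3)\le A_0C_0^{-b}\alpha$. So $P(S<\infty)\le\alpha$ for large $C_0$.

Under $Q$, Chebyshev's inequality and (\ref{CovIneq}), applied to
$\min\{(\Delta X_t)^2,1\}$, show that $\sum_{t\in I}(\Delta X_t)^2\ge c_0g$ with
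probability at least $1-C/g$, for some $c_0>0$. The sum $\sum_{t\in I}\Delta X_t$
has second moment at most $4EX_0^2$. Hence $Q(S>n)\le Cj/(\theta^2g)$. Since
$g\ge N$ and $1/\alpha\ge2^j/8$, there are $c_1,c_2>0$ not depending on $C_0$
with
$$
  \theta^2g\ge c_1N^{2/p-1}g\ge c_1g^{2/p}\ge c_1(C_0\alpha^{-1/b}/j)^{2/p}
  \ge c_2C_0^{2/p}j .
$$
Thus $Q(S>n)\le1/2$ for large $C_0$.
\end{proof}

\section{Asymptotic results for the weighted DF control charts}
\label{SecCharts}

\subsection{The control limit}

For $z\in C_0=\{z\in C[0,1]:z(0)=0\}$ and $s\in[\kappa,1]$ define
\begin{gather*}
  \calV_s(z)=\frac1{2s}\Bigl\{K(0)z(s)^2+\zeta\int_0^sz(x)^2K'(\zeta(s-x))\,dx\Bigr\},\\
  \calW_s(z)=\frac1{s^2}\int_0^sz(x)^2\,dx,\qquad
  \mu(s)=\frac1{2s}\int_0^sK(\zeta x)\,dx>0 .
\end{gather*}
On $\mathcal O=\{z\in C_0:\calW_\kappa(z)>0\}$ put
$$
  G_v(z)=\min_{s\in[\kappa,1]}\frac{v\,\calV_s(z)-\mu(s)}{\calW_s(z)},\qquad v\ge0 .
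$$
This is continuous in $(v,z)$. For fixed $\vartheta>0$, the minimum of the limit
process in Steland (2007, Th.~2.1) is $\vartheta^{-2}G_{\vartheta^2}(B)$. If
$q(v)$ denotes the $\alpha$-quantile of $G_v(B)$, his control limit is
\begin{equation}
\label{DefC}
  c(\vartheta)=\vartheta^{-2}q(\vartheta^2).
\end{equation}
It diverges as $\vartheta\to0$, but $q$ behaves well at zero.

\begin{lemma}
\label{LemQ}
For every $v\ge0$ the law of $G_v(B)$ has no atoms and unique quantiles, and $q$
is continuous on $[0,\infty)$. The probability $P(G_v(B/\sqrt\omega)<q(v))$
exceeds $\alpha$ for $\omega>1$, and tends to one as $\omega\to\infty$.
\end{lemma}

\begin{proof}
Fix $x\in\mathbb R$ and let $F_s$ be the symmetric bilinear form with
$F_s(z,z)=(v\calV_s(z)-x\calW_s(z))/\mu(s)$. For some $D$ and all $s$ we have
$|F_s(z,z')|\le D\|z\|\|z'\|$ in the supremum norm. The set $\{G_v=x\}$ is
contained in $E=\{z:\min_sF_s(z,z)=1\}$. Cover $C_0$ by countably many open
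balls whose centers $g$ are nonzero polynomials and whose radii $\delta$ satisfy
$2D\delta(\|g\|+\delta)<1$. Suppose $z$ and $z'=z+tg$, $t>0$, lie both in $E$
and in such a ball. Choose $s$ with $F_s(z',z')=1$. Then
$$
  |F_s(z+z',g)-2|=|F_s(z-z',g)+2F_s(z',g-z')|\le4D\delta(\|g\|+\delta)<2 .
$$
Hence $F_s(z,z)=1-tF_s(z+z',g)<1$, a contradiction. So within the ball, each
line in direction $g$ meets $E$ at most once. We can write $B=\xi g+B'$ with a
nondegenerate normal variable $\xi$ independent of $B'$. Fubini's theorem gives
$P(B\in E)=0$.

The set $\mathcal O$ is open and connected, being the complement of a closed
subspace of infinite codimension. Wiener measure is concentrated on it and
charges each of its nonempty open subsets. Thus $G_v(\mathcal O)$ is an interval
whose closure is the support of $G_v(B)$. Quantiles are therefore unique, and
they are continuous in $v$ because $G_v(B)$ is.

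Finally, $G_v(tz)=\min_s(v\calV_s(z)-t^{-2}\mu(s))/\calW_s(z)$ is strictly
increasing in $t>0$ and tends to $-\infty$ as $t\to0$. This gives the limit as
$\omega\to\infty$. Choose $z$ with $G_v(z)=q(v)$. For $1<t<\sqrt\omega$, the path
$tz$ lies in the open set $\{z':G_v(z'/\sqrt\omega)<q(v)<G_v(z')\}$. That set
therefore has positive probability, which proves the strict inequality.
\end{proof}

\subsection{Charts attaining the boundary}

Besides the null hypothesis and fixed alternatives, we consider the
local-to-unity model
\begin{equation}
\label{Local}
  Y_t=(1+a/T)Y_{t-1}+\epsilon_t,\qquad Y_0=0,
\end{equation}
with fixed $a\in\mathbb R$. Let $\calZ_a(s)=\int_0^se^{a(s-x)}\,dB(x)$.

\begin{theorem}
\label{ThCharts}
(i) Assume $T/N(\theta_T)\to\infty$ and (L). Under (\ref{Local}), uniformly in
$\epsilon\in\calC(\theta_T)$,
\begin{align*}
  P(\wh S_T\le T)&=P\bigl(G_{\vartheta^2}(\calZ_a)<q(\vartheta^2)\bigr)+o(1),\\
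  P(Z_T^*\le T)&=P\bigl(G_1(\calZ_a)<q(1)\bigr)+o(1).
\end{align*}
In particular, both charts are uniformly exact on $\calC(\theta_T)$.

(ii) If $m\to\infty$ and $m=o(T)$, then $Q(\wh S_T\le T)\to1$ and
$Q(Z_T^*\le T)\to1$ for every admissible $X$.
\end{theorem}

\begin{remark}
Since (L) implies $m\to\infty$, the theorem and Corollary~\ref{CorLower} show
that consistent procedures with uniform level $\alpha$ exist for every $\alpha$
if and only if $T/N(\theta_T)\to\infty$. Throughout that range, $Z_T^*$ has the
same local asymptotic power as the weighted DF chart has for i.i.d.\ errors.
\end{remark}

\begin{remark}
The local limit in Steland (2007, Th.~3.1) contains a further term proportional
to $a\int\calZ_a^2K$. It arises from expanding $Y_{t-1}\epsilon_t$. The
statistic is built from $Y_{t-1}\Delta Y_t$, for which this term is absent.
\end{remark}

\begin{proof}
(i) The law of $\calZ_a$ is equivalent to Wiener measure. By Lemma~\ref{LemQ},
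$G_v(\calZ_a)$ has no atoms, and $P(G_v(\calZ_a)<q(v))$ is continuous in $v$.
Passing to subsequences, it suffices to treat error processes with $\sigma=1$
and $\eta^2=\vartheta^2\to v\in[0,\infty)$.

Let $\Sigma_t=\epsilon_1+\dots+\epsilon_t$. Summation by parts gives
\begin{align*}
  Y_t&=\Sigma_t+\frac aT\sum_{i<t}(1+a/T)^{t-1-i}\,\Sigma_i,\\
  V_n&=\frac1{2n}\Bigl\{K(0)Y_n^2+\sum_{t<n}Y_t^2(K_{n,t}-K_{n,t+1})\Bigr\},
\end{align*}
where $K_{n,t}-K_{n,t+1}=h^{-1}K'((n-t)/h)+O(h^{-2})$. Theorem~\ref{ThFCLT} and
the continuous mapping theorem yield
$Y_{\trunc{Ts}}/(\eta\sqrt T)\Rightarrow\calZ_a(s)$ and
\begin{equation}
\label{VW}
  \eta^{-2}(V_{\trunc{Ts}},W_{\trunc{Ts}})\Rightarrow
  (\calV_s(\calZ_a),\calW_s(\calZ_a)),\qquad s\in[\kappa,1].
\end{equation}
Also $\mu_{\trunc{Ts}}\to\mu(s)$ uniformly.

We have $\max_t|\Delta Y_t-\epsilon_t|\le|a|Y_T^*/T=O_P(\eta/\sqrt T)$. By
(\ref{NW}) and the triangle inequality, replacing $\Sigma$ by $Y$ changes
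$\wh\eta_n$ by $O_P(\eta\sqrt{m/T})=o_P(\eta)$, uniformly in $n$. So the
conclusion of Theorem~\ref{ThNW} remains true. Likewise (\ref{LLN}) holds with
$\Delta Y_t$ in place of $\epsilon_t$. Summation by parts in (\ref{DefXi}) gives
\begin{equation}
\label{XiBound}
  \max_{k_T\le n\le T}|\Xi_n|\le\frac CT\max_{n\le T}
  \Bigl|\sum_{t\le n}\bigl((\Delta Y_t)^2-\sigma^2\bigr)\Bigr| .
\end{equation}
Thus $R_n-\mu_n\to0$ and $\wh\vartheta_n^2/\eta^2\to1$ in probability, uniformly
in $n$. By (\ref{DefC}), the signal condition of $\wh S_T$ reads
\begin{equation}
\label{Signal}
  \frac{\wh\vartheta_n^2}{\eta^2}\cdot\frac{\eta^2(V_n/\eta^2)-R_n}{W_n/\eta^2}
  -q(\wh\vartheta_n^2)<0 .
\end{equation}
The minimum over $n$ of the left side converges in distribution to
$G_v(\calZ_a)-q(v)$. In the same way, the minimum of
$(V_n-\wh\eta_n^2\mu_n)/W_n$ converges to $G_1(\calZ_a)$. The limits have no
atoms, which proves (i).

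(ii) Under $Q$ the second moments of $Y_t$ are bounded. Hence $V_T$ and $W_T$
are $O_P(1/T)$, and $\wh\eta_T^2=O_P(1/m)$. Since $\Delta X\in\calC$,
(\ref{LLN}) and (\ref{XiBound}) show that $\wh\sigma_T^2$ and $R_T$ have
positive limits, and that $W_T>0$ with probability tending to one. Further,
$$
  m\wh\eta_T^2\ge\frac1T\sum_{j=m}^T\min\{(X_j-X_{j-m})^2,1\}
  \stackrel{P}{\to}E\min\{(X_0-X_0')^2,1\}>0,
$$
where $X_0'$ is an independent copy of $X_0$. Indeed, the means converge by
mixing, and the variance is $O(m/T+T^{-1}\sum_{k\le T}\alpha_X(k))=o(1)$. It
follows that $\wh\eta_T^2/W_T\to\infty$ and $V_T/\wh\eta_T^2\to0$. So both
$\wh\vartheta_T^2(V_T-R_T)/W_T$ and $(V_T-\wh\eta_T^2\mu_T)/W_T$ tend to
$-\infty$ in probability, while $q(\wh\vartheta_T^2)\to q(0)$.
\end{proof}

For faster mixing rates, including those in Steland's assumption (E2), the
conditions of part (i) are also necessary.

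\begin{theorem}
\label{ThIff}
Assume $b>2r/(r-2)$, $m\to\infty$ and $m=o(T)$. Then $\wh S_T$ is uniformly
exact on $\calC(\theta_T)$ for every $\alpha\in(0,1)$ if and only if
$$
  T/N(\theta_T)\to\infty\qquad\text{and}\qquad m\theta_T^2\to\infty .
$$
The same holds for $Z_T^*$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{ThCharts}(i). The first condition is necessary by
Theorem~\ref{ThCharts}(ii) and Corollary~\ref{CorLower}, applied with a small
$\alpha$.

Suppose it holds, but $m\theta_T^2\le\lambda/2$ along a subsequence, for some
$\lambda>0$. Take the moving average of Remark~\ref{RemMA} with
$\eta^2=\lambda/m$. It belongs to $\calC(\theta_T)$, satisfies (\ref{FCLT}), and
has $\vartheta\to0$. Here $EY_m^2=m\eta^2+2\beta$. So the variables $U_j$ in the
proof of Theorem~\ref{ThNW} have means tending to $\omega=1+2/\lambda$. They are
$m$-dependent with bounded variances, so their averages have variance $O(m/T)$.
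As in that proof, $\wh\eta_n^2/\eta^2\to\omega$ in probability, uniformly in
$n$. Using this limit in (\ref{Signal}) and in the statistic of $Z_T^*$, we see
that the lower limits of the false alarm probabilities are at least
\begin{equation}
\label{Inflated}
  P\bigl(G_v(B/\sqrt\omega)<q(v)\bigr),
\end{equation}
with $v=0$ for $\wh S_T$ and $v=1$ for $Z_T^*$. By Lemma~\ref{LemQ}, both exceed
$\alpha$.
\end{proof}

\subsection{Two barriers at $T^{-1/4}$}

The charts as originally proposed meet two separate obstacles at the same rate.
The first is the restriction $m=o(T^{1/2})$, and longer lags remove it. The
second is the term $\Xi_n$ in the transformation, and no choice of lag removes
it.

\begin{theorem}
\label{ThBarrier}
(i) If $m\to\infty$, $m=o(T^{1/2})$ and $\theta_T=O(T^{-1/4})$, then
$$
  \sup_{\calC(\theta_T)}P(\wh S_T\le T)\to1,\qquad
  \sup_{\calC(\theta_T)}P(Z_T\le T)\to1 .
$$

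(ii) Let $K$ be nonconstant on $[0,\zeta]$ and $\theta_T=o(T^{-1/4})$. Then
$$
  \liminf_T\sup_{\calC(\theta_T)}P(Z_T\le T)\ge1/2 .
$$
This remains true if $\wh\eta_n^2$ is replaced by any nonnegative estimator, or
by $\eta^2$ itself.

(iii) Let $r>4$ and $b>r/(r-4)$. If $T/N(\theta_T)\to\infty$, (L) holds and
$T^{1/4}\theta_T\to\infty$, then $Z_T$ is uniformly exact on $\calC(\theta_T)$.
\end{theorem}

\begin{proof}
(i) Fix $\lambda>0$. For large $T$, the moving average with $\eta^2=\lambda/m$
belongs to $\calC(\theta_T)$, and it satisfies (\ref{FCLT}) by
Remark~\ref{RemMA}. So the lower bound (\ref{Inflated}) holds for $\wh S_T$ and
$Z_T^*$. The squared errors are $1$-dependent. Kolmogorov's inequality, applied
to odd and even indices, and (\ref{XiBound}) give
$\max_n|\Xi_n|=O_P(T^{-1/2})=o_P(\eta^2)$. Hence the bound holds for $Z_T$ as
well. Now let $\lambda\to0$ and apply Lemma~\ref{LemQ}.

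(ii) Take the moving average with $\eta=\max(2\theta_T,T^{-1/3})$. It belongs to
$\calC(\theta_T)$ and satisfies (\ref{FCLT}). By (\ref{VW}), $V_T$ and $W_T$ are
$O_P(\eta^2)=o_P(T^{-1/2})$. The squared errors have bounded moments of every
order, and their long-run variance $2(1+\beta^2)^2+4\beta^2$ tends to $12$. By
(\ref{DefXi}) and the central limit theorem for $1$-dependent arrays,
$\sqrt T\,\Xi_T$ is asymptotically normal with mean zero and variance
$$
  3\int_0^1\bigl(K(\zeta x)-2\mu(1)\bigr)^2dx>0 .
$$
Since $\wh\eta_T^2\mu_T\ge0$, we have $Z_T\le T$ whenever
$\Xi_T>V_T-c(1)W_T$. The probability of this event tends to $1/2$.

(iii) Let $\sigma=1$. Apply Lemma~\ref{LemTail} to $\epsilon_t^2-1$, with $r/2$
in place of $r$, $M^2+1$ in place of $M$, and $\theta=1$. This is allowed because
$b>r/(r-4)$, and by (\ref{CovIneq}) a constant $\bar\eta$ will do. Then
(\ref{XiBound}) gives $\max_n|\Xi_n|=O_P(T^{-1/2})=o_P(\eta^2)$. By (\ref{VW}),
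the statistics of $Z_T$ and $Z_T^*$ differ by $o_P(1)$ uniformly in $n$, and the
proof of Theorem~\ref{ThCharts}(i) applies.
\end{proof}

\begin{remark}
Let $K$ be nonconstant on $[0,\zeta]$ and $\alpha<1/2$. Suppose the envelope is
polynomial with $p>4$, or geometric with $r>4$. By Example~\ref{ExRates} there
is a range $\theta_T^*\ll\theta_T\ll T^{-1/4}$. In this range $\wh S_T$ and
$Z_T^*$ are uniformly exact for suitable lags, while $Z_T$ is not for any lag.
The reason is visible in (\ref{Signal}). Estimated control limits need $R_n$
only up to a small relative error, whereas the transformation has to cancel it
up to $o_P(\eta^2)$. Steland's simulations also favored estimated control
limits, although our results are asymptotic and do not predict his numbers. We
have not studied the $t$-type charts, nor $Z_T$ with long lags when
$\theta_T\asymp T^{-1/4}$.
\end{remark}

\section*{References}

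{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Billingsley, P. (1968). {\em Convergence of Probability Measures}. Wiley.
\item Blough, S.R. (1992). The relationship between power and level for generic
  unit root tests in finite samples. {\em J. Appl. Econometrics} 7, 295--308.
\item Bradley, R.C. (2005). Basic properties of strong mixing conditions. A
  survey and some open questions. {\em Probab. Surveys} 2, 107--144.
\item Cochrane, J.H. (1991). A critique of the application of unit root tests.
  {\em J. Econom. Dynam. Control} 15, 275--284.
\item Dedecker, J., Merlev\`ede, F. and Rio, E. (2023). Deviation inequalities
  for dependent sequences with applications to strong approximations.
  arXiv:2307.02255.
\item Diebold, F.X. and Inoue, A. (2001). Long memory and regime switching.
  {\em J. Econometrics} 105, 131--159.
\item Faust, J. (1996). Near observational equivalence and theoretical size
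  problems with unit root tests. {\em Econometric Theory} 12, 724--731.
\item Hafouta, Y. (2021). Convergence rates in the functional CLT for
  $\alpha$-mixing triangular arrays. arXiv:2107.02234.
\item Hall, P. and Heyde, C.C. (1980). {\em Martingale Limit Theory and Its
  Application}. Academic Press.
\item Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued
  random variables. {\em Studia Math.} 52, 159--186.
\item Janson, S. (2021). A central limit theorem for $m$-dependent variables.
  arXiv:2108.12263.
\item Merlev\`ede, F. and Peligrad, M. (2020). Functional CLT for nonstationary
  strongly mixing processes. {\em Statist. Probab. Lett.} 156, 108581.
\item M\"uller, U.K. (2008). The impossibility of consistent discrimination
  between I(0) and I(1) processes. {\em Econometric Theory} 24, 616--630.
\item Nabeya, S. and Perron, P. (1994). Local asymptotic distribution related to
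  the AR(1) model with dependent errors. {\em J. Econometrics} 62, 229--264.
\item Newey, W.K. and West, K.D. (1987). A simple, positive semi-definite,
  heteroskedasticity and autocorrelation consistent covariance matrix.
  {\em Econometrica} 55, 703--708.
\item Pantula, S.G. (1991). Asymptotic distributions of unit-root tests when the
  process is nearly stationary. {\em J. Bus. Econom. Statist.} 9, 63--71.
\item Perron, P. and Ng, S. (1996). Useful modifications to some unit root tests
  with dependent errors and their local asymptotic properties.
  {\em Rev. Econom. Stud.} 63, 435--463.
\item Phillips, P.C.B. (1987). Time series regression with a unit root.
  {\em Econometrica} 55, 277--301.
\item P\"otscher, B.M. (2002). Lower risk bounds and properties of confidence
  sets for ill-posed estimation problems with applications to spectral density
  and persistence estimation, unit roots, and estimation of long memory
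  parameters. {\em Econometrica} 70, 1035--1065.
\item Rio, E. (1995). About the Lindeberg method for strongly mixing sequences.
  {\em ESAIM Probab. Statist.} 1, 35--61.
\item Rio, E. (2017). {\em Asymptotic Theory of Weakly Dependent Random
  Processes}. Springer.
\item Steland, A. (2007). Weighted Dickey-Fuller processes for detecting
  stationarity. {\em J. Statist. Plann. Inference} 137, 4011--4030. Cited from
  arXiv:1001.1833.
\item Wardak, A. and Karmakar, S. (2026). A characterization of the $M$-tests
  under nearly integrated nearly white noise. arXiv:2609.30504.
\end{list}}

\end{document}
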